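\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{program}{Optimization Problem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^{n-1}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\eps}{\epsilon}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\relu}{\mathrm{relu}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\Lz}{\mathcal{L}_{=0}}
\newcommand{\Lp}{\mathcal{L}_{>0}}

\title{Reliably Learning the ReLU in Time $2^{O(1/\sqrt{\eps})}$\\ for Smooth Losses}
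\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Goel, Kanade, Klivans and Thaler showed that a Rectified Linear Unit (ReLU) can be reliably learned to error $\eps$, under any distribution on $\Sph\times[0,1]$, in time $2^{O(1/\eps)}\cdot n^{O(1)}$. They asked whether the dependence on $\eps$ can be improved. We obtain time $2^{O(1/\sqrt{\eps})}\cdot n^{O(1)}$ for the square loss, and for every other smooth loss that their theorem covers. The distribution remains arbitrary and the error remains additive. The running time is polynomial for $\eps=\Omega(1/\log^2 n)$, even when the false-positive rate must be $1/\poly(n)$.

The algorithm applies to all convex Lipschitz losses and contains the earlier bound as its worst case. For non-smooth losses it still achieves the exponent $1/\sqrt{\eps}$, provided that the positive labels do not accumulate at zero. Some such condition is needed: for the absolute loss, statistical query algorithms require $2^{\Omega(\eps^{-2/3})}$. For the square loss they require $2^{\Omega(\eps^{-2/5})}$.

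We replace uniform approximation of the ReLU by two one-sided approximations. One is used to decide where to predict zero, through a convex program with a logarithmic objective. The other is used to fit the labels elsewhere.
\end{abstract}

\section{Introduction}

A ReLU on the unit sphere $\Sph$ is a function $\relu_\vw(\vx)=\max(0,\vw\cdot\vx)$ with $\|\vw\|\le1$. Its values lie in $[0,1]$. We study the time needed to predict nearly as well as the best ReLU when nothing is assumed about the distribution of the inputs or of their labels.

Goel, Kanade, Klivans and Thaler \cite{GKKT} solved this problem to accuracy $\eps$ in time $2^{O(1/\eps)}\cdot n^{O(1)}$, in both the reliable and the agnostic model. Their exponent is the degree needed to approximate $\max(0,t)$ uniformly to within $\eps$ on $[-1,1]$, and that degree cannot be lowered. They left a better dependence on $\eps$ as their main open question. We show that uniform approximation asks for more than the learner needs, and that for the square loss the exponent can be reduced to its square root.

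\subsection{The Reliable Model}

The following real-valued version of the model of Kalai, Kanade and Mansour \cite{KKM} is due to \cite{GKKT}. For a distribution $\D$ on $\Sph\times[0,1]$, a loss function $\ell$ and a hypothesis $h$, let
\[
\Lz(h)=\Pr_{(\vx,y)\sim\D}[h(\vx)\ne0\wedge y=0],\qquad
\Lp(h)=\E_{(\vx,y)\sim\D}[\ell(h(\vx),y)\,\ind(y>0)].
\]
The benchmark is the best ReLU that has no false positives:
\[
\opt=\min\{\Lp(\relu_\vw):\ \|\vw\|\le1,\ \Lz(\relu_\vw)=0\}.
\]

\begin{problem}[Reliably Learning a ReLU]\label{prob:main}
Given i.i.d.\ examples from $\D$, output with high probability a hypothesis $h$, not necessarily a ReLU, with $\Lz(h)\le\eps$ and $\Lp(h)\le\opt+\eps$.
\end{problem}

\subsection{Our Contributions}

Throughout the introduction, $\ell$ is a fixed loss that is convex, monotone, bounded and Lipschitz, as in \cite{GKKT}. We call it \emph{smooth} if its derivative in the first argument is Lipschitz, uniformly in the label. The square loss is the main example. Theorem~\ref{thm:formal} gives the dependence on all parameters.

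\begin{theorem}\label{thm:main}
For every smooth loss, ReLUs are reliably learnable under every distribution on $\Sph\times[0,1]$ in time $2^{O(1/\sqrt\eps)}\cdot n^{O(1)}$. The false-positive rate can be lowered to any $\eta>0$ at the cost of a factor $\poly(1/\eta)$.
\end{theorem}

Thus polynomial time suffices for $\eps=\Omega(1/\log^2n)$, compared with $\eps=\Omega(1/\log n)$ in \cite{GKKT}. The same algorithm handles the remaining losses.

\begin{theorem}\label{thm:other}
ReLUs are reliably learnable in time $2^{O(k)}\cdot n^{O(1)}$, where
\begin{enumerate}
\item[(i)] $k=\eps^{-1/p}$ for the loss $\ell_p(a,y)=|a-y|^p$ with $1\le p\le2$, under every distribution;
\item[(ii)] $k=\eps^{-1/2}$ for every loss, if $\Pr[0<y<s]=O(s)$;
\item[(iii)] $k=1/\eps$ for every loss, under every distribution.
\end{enumerate}
Moreover, for every loss and every fixed marginal distribution of $y$, one can take $k=o(1/\eps)$ as $\eps\to0$.
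\end{theorem}

The condition in (ii) holds if the labels come from a fixed finite set, or if the positive labels have a bounded density. It places no restriction on the inputs, or on how the labels depend on them. Part (iii) is the theorem of \cite{GKKT}. When reliability is not required, the exponent keeps decreasing beyond $p=2$.

\begin{theorem}\label{thm:agnostic}
For every fixed $p\ge1$, ReLUs are agnostically learnable with respect to $\ell_p$, to additive error $\eps$ and under every distribution on $\Sph\times[0,1]$, in time $2^{O(\eps^{-1/p})}\cdot n^{O(1)}$.
\end{theorem}

These results have two limits. They use the fact that labels are nonnegative, which is part of the definition of the reliable model. Also, they do not improve the worst-case bound of \cite{GKKT} for the absolute loss $\ell_1$, where many labels may lie in $(0,\eps]$.

\subsection{Hardness}

Theorem~\ref{thm:main} should not be expected to extend to all Lipschitz losses. For the square loss, statistical query algorithms have little room to improve on it.

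\begin{theorem}\label{thm:hard}
Reliably learning a ReLU on the sphere has statistical query complexity $2^{\Omega(\eps^{-2/5})}$ for the square loss, and $2^{\Omega(\eps^{-2/3})}$ for the absolute loss.
\end{theorem}

For the absolute loss we also give a reduction from noisy parity, which applies to arbitrary algorithms (Corollary~\ref{cor:lpn}).

\subsection{Techniques and Related Work}

Consider the square loss. If $b\ge a\ge0$ and $y\ge0$, then
\[
(b-y)^2-(a-y)^2\le b^2-a^2.
\]
So near the corner of the ReLU, where $a$ is small, an approximation may err \emph{upwards} by $\sqrt\eps$ at a cost of only $O(\eps)$. Away from the corner the ReLU is linear and easy to approximate. Convolving it with a Jackson-type kernel of width $\sqrt\eps$ gives an approximation from above with this error profile. Its norm in a suitable Hilbert space is $2^{O(1/\sqrt\eps)}$. This already yields the agnostic result.

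Reliability needs a second idea. In \cite{GKKT} it is obtained by rounding small predictions to zero. We would have to round at level $\sqrt\eps$, which can cost $\sqrt\eps$ on examples labeled $1$. Instead, we learn a separate \emph{gate} that decides where to predict zero. The function $G(t)=\frac12(1+\cosh\sqrt{t/\eps})$ lies in $[0,1]$ for $t\le0$, satisfies $\max(0,t)\le4\eps G(t)$, and also has norm $2^{O(1/\sqrt\eps)}$. We maximize the average of $\ln(1+v(\vx))$ over nonnegative functions $v$ of bounded norm that are at most $1$ on the zero-labeled examples. For every ReLU without false positives, $G(\vw\cdot\vx)$ is one of the candidates. Optimality of $v$ then forces $G(\vw\cdot\vx)/(1+v(\vx))$ to have average $O(1)$. Hence the region $\{v\le2\}$ contains the zero-labeled examples, and predicting zero on it costs only $O(\eps)$.

The kernel we use is that of Shalev-Shwartz, Shamir and Sridharan \cite{SSS}. Clipping and the analysis of false positives by a ramp loss follow \cite{GKKT}. Kanade and Thaler \cite{KT} showed that one-sided approximation suffices for reliably learning Boolean functions, and obtained a square-root saving for majorities. Our $G$ is a limit of rescaled Chebyshev polynomials, whose rapid growth was used for halfspaces with a margin by Klivans and Servedio \cite{KS}. The inequality that we extract from the logarithmic objective is the classical optimality condition for log-optimal portfolios \cite{BC}. Here it does in one step a job similar to that of iterative polynomial filtering \cite{KSV,KSTV}.

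We know of no earlier improvement on the bound of \cite{GKKT} that keeps arbitrary distributions, additive error and polynomial dependence on $n$. A uniform $\sqrt\eps$-approximation does not give one, since it guarantees square loss only $\opt+O(\sqrt{\eps\cdot\opt}+\eps)$. For the square loss, Manurangsi and Reichman \cite{MR} gave \emph{proper} learners with exponents $O(1/\eps^2)$ in the agnostic model and $O(1/\eps^4)$ in the reliable model. The former is optimal for proper learning under a hypothesis about densest subgraphs \cite{GKMR}. Other work restricts the marginal distribution of $\vx$, for example \cite{DGKKS,DIKM}. Esfandiari and Hajiaghayi \cite{EH} agnostically learn compositions of halfspaces under arbitrary distributions on the cube, in time $2^{O(n/\log\log n)}$.

\section{Preliminaries}

\subsection{Notation}

We write $\|\cdot\|$ for Euclidean and Hilbert space norms, $t_+=\max(0,t)$, and $\clip(t)=\min(1,t_+)$. Expectations are over $\D$ unless stated otherwise, and $\widehat\E$ denotes the average over a sample. We count arithmetic operations on real numbers, and we assume that values and subgradients of $\ell$ can be evaluated. All of our algorithms work unchanged on the unit ball.

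\subsection{Loss Functions}

A loss is a bounded function $\ell:[0,1]^2\to\R^+$ such that each $\ell(\cdot,y)$ is convex and $L$-Lipschitz, where $L\ge1$. It is \emph{monotone} if $\ell(\cdot,y)$ is nonincreasing on $[0,y]$ and nondecreasing on $[y,1]$. The minimum defining $\opt$ is attained, because the admissible vectors $\vw$ form a compact set containing $\mathbf 0$.

Our running time is governed by the price of over-predicting near zero.

\begin{definition}[Overshoot Cost]
For $s>0$, let $\lambda(s,y)$ be the positive part of the left derivative of $\ell(\cdot,y)$ at $\min(s,1)$. For $\tau\in(0,1]$, let
\[
\Gamma(\tau)=\tau\int_1^\infty \E[\lambda(\tau\rho,y)\,\ind(y>0)]\,\frac{d\rho}{\rho^3}.
\]
\end{definition}

By convexity, $\lambda(\cdot,y)$ is nondecreasing with values in $[0,L]$. Hence $\Gamma$ is nondecreasing. Convexity also gives
\begin{equation}\label{eq:slope}
\ell(\clip(b),y)-\ell(a,y)\le(b-a)\,\lambda(s,y)\qquad\text{whenever } a\in[0,1]\text{ and } a\le b\le s.
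\end{equation}

\begin{lemma}\label{lem:gamma}
Let $\ell$ be monotone.
\begin{enumerate}
\item[(a)] $\Gamma(\tau)\le\bar\Gamma(\tau):=\frac{L\tau}{2}\,\E[\ind(y>0)\min(1,\tau^2/y^2)]\le L\tau/2$.
\item[(b)] Suppose each $\ell(\cdot,y)$ is differentiable and $|\ell'(a,y)-\ell'(b,y)|\le\beta|a-b|^\alpha$ for all $a,b$, where $\alpha\in(0,1]$. Then $\Gamma(\tau)\le\beta\tau^{1+\alpha}$.
\item[(c)] If $\Pr[0<y<s]\le\kappa s$ for all $s>0$, then $\Gamma(\tau)\le L\kappa\tau^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Monotonicity gives $\lambda(s,y)=0$ unless $y<\min(s,1)$. In particular $\lambda(s,y)\le L\,\ind(y<s)$, and integrating this bound gives (a) and (c). For (b), suppose $0<y<\min(s,1)$. Then $y$ is an interior minimizer of $\ell(\cdot,y)$, so $\ell'(y,y)=0$ and $\lambda(s,y)\le\beta s^\alpha$. Finally, $\int_1^\infty\rho^{\alpha-3}\,d\rho\le1$.
\end{proof}

\subsection{Kernel Methods}\label{sec:kernel}

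Let $\calH=\bigoplus_{j\ge0}(\R^n)^{\otimes j}$ and $\psi(\vx)=(2^{-(j+1)/2}\vx^{\otimes j})_{j\ge0}$. Up to a factor of two, the resulting kernel is that of \cite{SSS}:
\[
\langle\psi(\vx),\psi(\vx')\rangle=\frac1{2-\vx\cdot\vx'}.
\]
For $u\in\calH$ we write $u(\vx)=\langle u,\psi(\vx)\rangle$. Since $\|\psi(\vx)\|\le1$, we have $|u(\vx)|\le\|u\|$.

\begin{lemma}\label{lem:norm}
Let $F$ be an entire function with real Taylor coefficients, and suppose $|F(z)|\le M$ for all complex $z$ with $|z|=2$. For each $\|\vw\|\le1$ there is $F_\vw\in\calH$ with $F_\vw(\vx)=F(\vw\cdot\vx)$ and $\|F_\vw\|\le2M$.
\end{lemma}

\begin{proof}
Write $F(z)=\sum_ja_jz^j$. Cauchy's estimate gives $|a_j|\le M2^{-j}$. The vector $F_\vw=(2^{(j+1)/2}a_j\vw^{\otimes j})_{j\ge0}$ has the required values, and $\|F_\vw\|^2\le\sum_j2^{j+1}4^{-j}M^2=4M^2$.
\end{proof}

Our convex programs involve $u\in\calH$ only through a constraint $\|u\|\le B$ and the values $u(\vx_1),\dots,u(\vx_m)$. Projecting $u$ onto the span of the $\psi(\vx_i)$ preserves these values and does not increase the norm. An orthonormal basis of this span can be computed from the Gram matrix, so each program has at most $m$ variables. In both programs, the feasible region in this span contains a ball of radius $1/2$, and the objective varies by $O(LB)$ over the region. The ellipsoid method \cite[Section 2.2]{Bubeck} therefore finds a feasible point within $\xi$ of optimal in time $\poly(n,m,\log(LB/\xi))$.

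\subsection{Generalization Bounds}

\begin{lemma}\label{lem:gen}
Let $\phi(a;\vx,y)$ take values in $[-1,1]$ and be $1$-Lipschitz in $a\in\R$. With probability at least $1-\delta$ over $m$ examples, every $u\in\calH$ with $\|u\|\le B$ satisfies
\[
\bigl|\E[\phi(u(\vx);\vx,y)]-\widehat\E[\phi(u(\vx);\vx,y)]\bigr|\le\frac{2B+\sqrt{2\ln(2/\delta)}}{\sqrt m}.
\]
\end{lemma}

\begin{proof}
Consider the largest deviation in one direction. Its expectation is at most $2B/\sqrt m$, by symmetrization, contraction, and the Rademacher bound for a ball in a Hilbert space \cite[Lemmas 26.2, 26.9 and 26.10]{SB}. Replacing one example changes it by at most $2/m$. Apply McDiarmid's inequality with failure probability $\delta/2$ in each direction.
\end{proof}

\subsection{Approximation Theory}

Our first function approximates $t_+$ from above, with an error that decays away from the origin.

\begin{lemma}\label{lem:smooth}
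For every integer $r\ge2$ there is a constant $c_r$ with the following property. For each $\tau\in(0,1]$ there is an entire function $f$, real and nondecreasing on $\R$, such that $|f(z)|\le e^{c_r/\tau}$ for $|z|\le2$ and
\[
0\le f(t)-t_+\le\tau\cdot\max(1,|t|/\tau)^{2-2r}\qquad\text{for all }t\in\R.
\]
\end{lemma}

\begin{proof}
Let $X$ have density $J(s)=c(\sin s/s)^{2r}$, where $c$ is the normalizing constant, and put $F(t)=\E_X[(t-X)_+]$. Since $X$ is symmetric and integrable,
\[
F(t)-t_+=\E_X[(X-|t|)_+]\ge0.
\]
This quantity is at most $\E|X|$. It is also at most $c\int_{|t|}^\infty s^{1-2r}\,ds\le c|t|^{2-2r}$. So it is at most $C\max(1,|t|)^{2-2r}$, where $C=\max(1,c,\E|X|)$.

We have $F'(t)=\Pr[X\le t]\ge0$ and $F''=J$. Hence $F$ extends to the entire function
\[
F(z)=F(0)+\frac z2+z^2\int_0^1(1-s)J(sz)\,ds.
\]
Using $|\sin z/z|\le e^{|z|}$, we get $|F(z)|\le C(1+|z|+|z|^2)e^{2r|z|}\le Ce^{(2r+2)|z|}$. The function $f(t)=(\tau/C)F(Ct/\tau)$ now has all the stated properties, with $c_r=(4r+4)C$.
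\end{proof}

\begin{lemma}\label{lem:overshoot}
Let $f$ be given by Lemma~\ref{lem:smooth} with $r=2$. For all $t\in[-1,1]$ and $y\in[0,1]$,
\[
\ell(\clip(f(t)),y)-\ell(t_+,y)\le8\tau\int_1^\infty\lambda(\tau\rho,y)\,\frac{d\rho}{\rho^3}.
\]
\end{lemma}

\begin{proof}
Let $R=\max(1,t_+/\tau)$. Then $0\le f(t)-t_+\le\tau/R^2$ and $f(t)\le2\tau R$. By \eqref{eq:slope}, the left side is at most $\tau\lambda(2\tau R,y)/R^2$. The part of the integral over $[2R,\infty)$ is at least $\lambda(2\tau R,y)/(8R^2)$.
\end{proof}

Our second function is bounded on the negative axis and grows quickly on the positive axis.

\begin{lemma}\label{lem:G}
For $\gamma>0$, let
\[
G(z)=\frac12+\frac12\sum_{j\ge0}\frac{(z/\gamma)^j}{(2j)!}=\frac{1+\cosh\sqrt{z/\gamma}}2 .
\]
Then $0\le G(t)\le1$ for $t\le0$, and $t_+\le4\gamma G(t)$ for all real $t$. Moreover, $|G(z)|\le e^{\sqrt{2/\gamma}}$ for $|z|\le2$.
\end{lemma}

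\begin{proof}
For $t\le0$ we have $G(t)=\frac12(1+\cos\sqrt{-t/\gamma})$. For $t\ge0$ the series gives $G(t)\ge1+t/(4\gamma)$. The coefficients are nonnegative, so $|G(z)|\le G(2)\le e^{\sqrt{2/\gamma}}$ for $|z|\le2$.
\end{proof}

\section{Reliably Learning the ReLU}

\subsection{Overview of the Algorithm and Its Analysis}

The algorithm receives an accuracy $\eps$, a false-positive rate $\eta$ and a failure probability $\delta$, all in $(0,1)$, together with a width $\tau\in(0,1]$. It sets
\[
\gamma=\frac{\eps}{40L},\qquad \tau_0=\min(\tau,\gamma^{1/3}),\qquad
B_1=2e^{\sqrt{2/\gamma}},\qquad B_2=2e^{c_2/\tau_0},
\]
where $c_2$ is the constant of Lemma~\ref{lem:smooth}. It draws two independent samples, $(\vx_i,y_i)_{i\le m}$ and $(\vx_i',y_i')_{i\le m}$, of size
\begin{equation}\label{eq:m}
m=\left\lceil\left(\frac{2\max(B_1,B_2)+\sqrt{2\ln(6/\delta)}}{\min(\gamma,\eta)}\right)^2\right\rceil.
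\end{equation}
With this choice, each use of Lemma~\ref{lem:gen} below gives a deviation of at most $\min(\gamma,\eta)$, except with probability $\delta/3$.

The first sample determines the gate.

\begin{program}\label{op:gate}
\begin{align*}
\underset{v\in\calH}{\text{maximize}}\quad&\frac1m\sum_{i=1}^m\ln(1+v(\vx_i))\\
\text{subject to}\quad&v(\vx_i)\ge0\quad\text{for all }i,\\
&v(\vx_i)\le1\quad\text{for all }i\text{ with }y_i=0,\\
&\|v\|\le B_1.
\end{align*}
\end{program}

The objective is concave and the constraints are convex. The constant function $1/2$ has a representation of norm at most $1$, and the ball of radius $1/2$ around its projection is feasible. As explained in Section~\ref{sec:kernel}, we can thus compute a feasible $v$ whose objective is within $1/(4B_1^2)$ of optimal. The logarithm makes this one solution competitive with all feasible functions at once.

\begin{lemma}\label{lem:ratio}
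Every feasible solution $g$ of Optimization Problem~\ref{op:gate} satisfies
\[
\frac1m\sum_{i=1}^m\frac{1+g(\vx_i)}{1+v(\vx_i)}\le2.
\]
\end{lemma}

\begin{proof}
Let $d_i=(g(\vx_i)-v(\vx_i))/(1+v(\vx_i))$, and let $\bar d$ be the average of the $d_i$. We must show that $\bar d\le1$. Both $g(\vx_i)$ and $v(\vx_i)$ lie in $[0,B_1]$, so $|d_i|\le B_1$. Put $\theta=1/(2B_1^2)$. The point $(1-\theta)v+\theta g$ is feasible, and $\ln(1+s)\ge s-s^2$ for $|s|\le1/2$. Comparing the objective at this point with the objective at $v$ gives
\[
\frac1{4B_1^2}\ge\frac1m\sum_{i=1}^m\ln(1+\theta d_i)\ge\theta\bar d-\theta^2B_1^2=\frac{\bar d}{2B_1^2}-\frac1{4B_1^2}.\qedhere
\]
\end{proof}

The second sample is used to fit the positively labeled examples that pass the gate. Let
\[
A=\{(\vx,y):v(\vx)>2\text{ and }y>0\},\qquad
\bar\ell(a,y)=\ell(\clip(a),y)+L\,|a-\clip(a)|.
\]
The function $\bar\ell(\cdot,y)$ is convex on $\R$, since it continues $\ell(\cdot,y)$ with slope $-L$ to the left of $0$ and slope $L$ to the right of $1$.

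\begin{program}\label{op:reg}
\begin{align*}
\underset{u\in\calH}{\text{minimize}}\quad&\frac1m\sum_{i:\,(\vx_i',y_i')\in A}\bar\ell(u(\vx_i'),y_i')\\
\text{subject to}\quad&\|u\|\le B_2.
\end{align*}
\end{program}

We compute a feasible $u$ whose objective is within $L\gamma$ of optimal.

\subsection{Description of the Output Hypothesis}

The algorithm outputs
\[
h(\vx)=\begin{cases}0&\text{if }v(\vx)\le2,\\ \clip(u(\vx))&\text{otherwise.}\end{cases}
\]
Evaluating $h$ takes $2m$ kernel evaluations. We analyze its two cases separately.

\begin{lemma}[The Gate]\label{lem:gate}
Fix $\vw$ with $\|\vw\|\le1$ and $\Lz(\relu_\vw)=0$. With probability at least $1-2\delta/3$ over the first sample,
\[
\Pr[v(\vx)>2\wedge y=0]\le\eta\qquad\text{and}\qquad
\E[\relu_\vw(\vx)\,\ind(v(\vx)\le2)]\le33\gamma.
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:gen} to $\phi(a;\vx,y)=\ind(y=0)\,\clip(a-1)$. The sample average of $\phi(v(\vx);\vx,y)$ is zero because $v$ is feasible. Its expectation is at least $\Pr[v(\vx)>2\wedge y=0]$. This proves the first claim.

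Let $G$ be as in Lemma~\ref{lem:G}. It is nonnegative on $\R$, and $\|G_\vw\|\le B_1$ by Lemma~\ref{lem:norm}. Almost surely, every example with $y_i=0$ has $\vw\cdot\vx_i\le0$, and hence $G_\vw(\vx_i)\le1$. So $G_\vw$ is feasible for Optimization Problem~\ref{op:gate}.

Now let $\phi(a;\vx,y)=\relu_\vw(\vx)\,\clip(3-a)$. For $a\ge0$ we have $\clip(3-a)\le4/(1+a)$. Since $v$ is nonnegative on the sample, Lemmas~\ref{lem:G} and~\ref{lem:ratio} give
\[
\widehat\E[\phi(v(\vx);\vx,y)]\le16\gamma\cdot\frac1m\sum_{i=1}^m\frac{G_\vw(\vx_i)}{1+v(\vx_i)}\le32\gamma.
\]
By Lemma~\ref{lem:gen}, the expectation is at most $33\gamma$. The second claim follows because $\clip(3-a)\ge\ind(a\le2)$ for all real $a$.
\end{proof}

\begin{lemma}[The Regression]\label{lem:reg}
Fix any set $A$ independently of the second sample. With probability at least $1-\delta/3$ over that sample, every $g\in\calH$ with $\|g\|\le B_2$ and $g(\Sph)\subseteq[0,1+\gamma]$ satisfies
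\[
\E[\ind_A\,\ell(\clip(u(\vx)),y)]\le\E[\ind_A\,\ell(\clip(g(\vx)),y)]+4L\gamma.
\]
\end{lemma}

\begin{proof}
Using in turn the definition of $\bar\ell$, the near-optimality of $u$, and the range of $g$, we get
\begin{align*}
\widehat\E[\ind_A\,\ell(\clip(u(\vx)),y)]
&\le\widehat\E[\ind_A\,\bar\ell(u(\vx),y)]\\
&\le\widehat\E[\ind_A\,\bar\ell(g(\vx),y)]+L\gamma\\
&\le\widehat\E[\ind_A\,\ell(\clip(g(\vx)),y)]+2L\gamma.
\end{align*}
Apply Lemma~\ref{lem:gen} to $\phi(a;\vx,y)=\ind_A(\vx,y)\,(\ell(\clip(a),y)-\ell(0,y))/L$. The terms involving $\ell(0,y)$ cancel between $u$ and $g$, so passing to expectations costs at most another $2L\gamma$.
\end{proof}

\subsection{Formal Version of Theorems~\ref{thm:main} and~\ref{thm:other} and Its Proof}

\begin{theorem}\label{thm:formal}
Let $\ell$ be a bounded loss that is convex and $L$-Lipschitz in its first argument on $[0,1]$. Let $\D$ be any distribution on $\Sph\times[0,1]$, let $\eps,\eta,\delta\in(0,1)$, and let $\tau\in(0,1]$. With probability at least $1-\delta$, the output $h$ satisfies
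\[
\Lz(h)\le\eta\qquad\text{and}\qquad\Lp(h)\le\opt+\eps+8\Gamma(\tau).
\]
The sample size is $2^{O(1/\tau+\sqrt{L/\eps})}\cdot\eta^{-2}\log(2/\delta)$, with an absolute constant in the exponent. The running time is polynomial in $n$ and the sample size.
\end{theorem}

\begin{proof}
The resource bounds follow from \eqref{eq:m}, from $1/\tau_0\le1/\tau+1/\sqrt\gamma$, and from Section~\ref{sec:kernel}.

Fix a vector $\vw$ attaining $\opt$. The set $A$ depends only on the first sample, so the conclusions of Lemmas~\ref{lem:gate} and~\ref{lem:reg} hold together with probability at least $1-\delta$. Assume that they do. Since $h(\vx)\ne0$ implies $v(\vx)>2$, we have $\Lz(h)\le\eta$.

Let $f$ be given by Lemma~\ref{lem:smooth} with $r=2$ and width $\tau_0$. By Lemma~\ref{lem:norm}, $\|f_\vw\|\le B_2$. Also $0\le f_\vw(\vx)\le f(1)\le1+\tau_0^3\le1+\gamma$. Lemma~\ref{lem:reg} followed by Lemma~\ref{lem:overshoot} gives
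\begin{align}
\E[\ind_A\,\ell(h(\vx),y)]
&\le\E[\ind_A\,\ell(\clip(f(\vw\cdot\vx)),y)]+4L\gamma\notag\\
&\le\E[\ind_A\,\ell(\relu_\vw(\vx),y)]+8\Gamma(\tau_0)+4L\gamma.\label{eq:open}
\end{align}
In the second step we used that $\ind_A\le\ind(y>0)$ and that the bound in Lemma~\ref{lem:overshoot} is nonnegative.

The other positively labeled examples form the set $Z=\{(\vx,y):v(\vx)\le2,\ y>0\}$, on which $h=0$. By the Lipschitz property and Lemma~\ref{lem:gate},
\begin{align}
\E[\ind_Z\,\ell(h(\vx),y)]
&\le\E[\ind_Z\,\ell(\relu_\vw(\vx),y)]+L\,\E[\ind_Z\,\relu_\vw(\vx)]\notag\\
&\le\E[\ind_Z\,\ell(\relu_\vw(\vx),y)]+33L\gamma.\label{eq:closed}
\end{align}
Adding \eqref{eq:open} and \eqref{eq:closed} yields $\Lp(h)\le\opt+8\Gamma(\tau_0)+37L\gamma\le\opt+8\Gamma(\tau)+\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Theorem~\ref{thm:other}(i)--(iii)]
In each case we use Lemma~\ref{lem:gamma} to choose $\tau$ with $\Gamma(\tau)\le\eps$, and then rescale $\eps$ by a factor of $9$.

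If the derivative of the loss is $\beta$-Lipschitz, part (b) of the lemma allows $\tau=\min(1,\sqrt{\eps/\beta})$. The running time is then
\[
2^{O(\sqrt{(L+\beta)/\eps})}\cdot\poly(n,1/\eta,\log(2/\delta)),
\]
which proves Theorem~\ref{thm:main}. For $\ell_p$ with $1<p\le2$, part (b) applies with $\alpha=p-1$ and $\beta=2p$, so we take $\tau=(\eps/2p)^{1/p}$. If $\Pr[0<y<s]\le\kappa s$, part (c) allows $\tau=\min(1,\sqrt{\eps/(L\kappa)})$. For every loss, including $\ell_1$, part (a) allows $\tau=\eps/L$.
\end{proof}

\subsubsection*{Discussion: Choosing the Width from the Labels}

The width can also be chosen from the data, and this proves the last claim of Theorem~\ref{thm:other}. Consider the widths $2^{-j}$ for $0\le j\le j_0=\lceil\log_2(L/\eps)\rceil$. Each $\bar\Gamma(2^{-j})$ is the mean of a known function of $y$ with values in $[0,L2^{-j-1}]$. By Hoeffding's inequality, $O((L/\eps)^2\log(2j_0/\delta))$ additional labels estimate all of these means to within $\eps$, except with probability $\delta$. Choose the largest width whose estimate is at most $2\eps$; the width $2^{-j_0}$ always qualifies. When the estimates are accurate, $\Gamma(\tau)\le3\eps$, so the excess loss is at most $25\eps$.

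For a fixed distribution of $y$, dominated convergence gives $\bar\Gamma(\tau)/\tau\to0$ as $\tau\to0$. So for any constant $K\ge1$ and all small enough $\eps$, the grid point in $[K\eps,2K\eps)$ has $\bar\Gamma\le\eps$ and qualifies. Hence $1/\tau=o(1/\eps)$, at a rate that depends only on $L$ and the distribution of $y$.

\subsection{An Implication for Agnostic Learning}

In the agnostic model the loss is charged on all examples. The goal is a hypothesis $h$ with $\E[\ell(h(\vx),y)]\le\min_{\|\vw\|\le1}\E[\ell(\relu_\vw(\vx),y)]+\eps$, and no gate is needed.

\begin{proof}[Proof of Theorem~\ref{thm:agnostic}]
The loss $\ell_p$ has $L=p$. Because $y\ge0$, it satisfies $\lambda(s,y)\le ps^{p-1}$. Fix an integer $r\ge2$ with $2r-1\ge p$, and set
\[
\gamma=\frac{\eps}{p(4+2^{p-1})},\qquad\tau=\gamma^{1/p},\qquad B_2=2e^{c_r/\tau}.
\]
Solve Optimization Problem~\ref{op:reg} with $A=\Sph\times[0,1]$ on $\lceil(2B_2+\sqrt{2\ln(6/\delta)})^2/\gamma^2\rceil$ examples, and output $\clip\circ u$. This takes the stated time, and the sample is large enough for the proof of Lemma~\ref{lem:reg}.

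Let $f$ be given by Lemma~\ref{lem:smooth} for these $r$ and $\tau$. For every $\|\vw\|\le1$ we have $\|f_\vw\|\le B_2$ and $0\le f_\vw\le1+\tau^{2r-1}\le1+\gamma$. For $t\in[-1,1]$ and $R=\max(1,t_+/\tau)$, inequality \eqref{eq:slope} gives
\[
\ell_p(\clip(f(t)),y)-\ell_p(t_+,y)\le\tau R^{2-2r}\cdot p(2\tau R)^{p-1}\le p2^{p-1}\gamma.
\]
By Lemma~\ref{lem:reg}, the excess loss is at most $4p\gamma+p2^{p-1}\gamma=\eps$.
\end{proof}

\section{Hardness of Learning a ReLU on the Sphere}

A statistical query algorithm \cite{Kearns} with tolerance $\zeta$ does not see examples. It submits functions $\phi(\vx,y)\in[-1,1]$ and receives $\E[\phi]$ up to an adversarial error of at most $\zeta$. Our lower bounds use the standard Fourier argument for parities \cite{Kearns,BFJKMR}. Correlation with a parity was used to show hardness for halfspaces in \cite{KKMS} and for ReLUs in \cite{GKK}. Degree-two embeddings were used for intersections of halfspaces in \cite{KSh}. We work out what these ideas give in the present setting.

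\begin{theorem}[Formal Version of Theorem~\ref{thm:hard}]\label{thm:hardformal}
Let $\eps$ be sufficiently small. Suppose that an algorithm making at most $q$ statistical queries of tolerance $\zeta$ solves Problem~\ref{prob:main}, for every distribution, with probability at least $2/3$.
\begin{enumerate}
\item[(i)] If the loss is $\ell_p$ for some $p\ge1$ and $n\ge4\eps^{-4/5}$, then $q/\zeta^2\ge2^{\Omega(\eps^{-2/5})}$.
\item[(ii)] If the loss is $\ell_1$ and $n\ge\eps^{-2/3}$, then $q/\zeta^2\ge2^{\Omega(\eps^{-2/3})}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $k$ be a positive multiple of $4$, let $\vz$ be uniform on $\{-1,1\}^{2k}$, and let $S$ be an unknown set of $k$ coordinates. Put $s=\sum_{i\in S}z_i$ and $\chi_S=\prod_{i\in S}z_i$. We will use the bound $\binom j{j/2}2^{-j}\ge1/\sqrt{2j}$ for even $j\ge2$. In each case we construct a distribution $\D_S$ for which a successful hypothesis yields a function $g(\vz)\in[0,1]$ with $|\E[g\chi_S]|\ge\eps$. Vectors are padded with zeros to dimension $n$.

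\medskip\noindent\textbf{Construction for (i).}
Take the largest $k$ with $3\eps\le k^{-5/2}$. Let $b=\chi_S$ and $y=(1+b)/2$. Viewing matrices as vectors of length $4k^2$, let
\[
\vx=\frac{\vz\vz^T}{2k},\qquad\vw=\frac1k\Bigl(\frac2kI-\mathbf 1_S\mathbf 1_S^T\Bigr).
\]
Then $\|\vx\|=1$, $\|\vw\|^2=(8/k-4+k^2)/k^2\le1$, and $\vw\cdot\vx=(4-s^2)/(2k^2)$. As $s$ is even, $\relu_\vw(\vx)$ equals $2/k^2$ when $s=0$ and vanishes otherwise. If $s=0$, then exactly $k/2$ coordinates in $S$ are negative, so $y=1$. Thus $\relu_\vw$ has no false positives. Since $(1-a)^p\le1-a$ on $[0,1]$,
\[
\opt\le\frac12-\frac2{k^2}\Pr[s=0]\le\frac12-3\eps.
\]
Let $h$ be a successful hypothesis and let $g=\ind(h(\vx)\ne0)$. Then $\Pr[g=0\wedge y=1]\le\Lp(h)\le\frac12-2\eps$, so $\Pr[g=1\wedge y=1]\ge2\eps$. Also $\Pr[g=1\wedge y=0]\le\eps$. Hence $\E[g\chi_S]\ge\eps$.

\medskip\noindent\textbf{Construction for (ii).}
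Take the largest $k$ with $24\eps\le k^{-3/2}$. Let $b$ be $\chi_S$ with its sign flipped independently with probability $1/4$. Set $y=\eps$ if $b=1$, and $y=1$ otherwise. Let $\vx=\vz/\sqrt{2k}$ and $\vw=\mathbf 1_S/\sqrt k$. No label is zero, so $\relu_\vw$ has no false positives. Every function $g$ of $\vx$ with values in $[0,1]$ satisfies
\begin{equation}\label{eq:abs}
\Bigl|\Lp(g)-\frac12-\frac12\E[g\chi_S]\Bigr|\le\frac\eps2 .
\end{equation}
Pick distinct $i,j\in S$ and let $s'=s-z_i-z_j$, which is even. Averaging over $z_i$ and $z_j$ gives
\[
\E_{z_i,z_j}[z_iz_j|s|]=\frac{|s'+2|+|s'-2|-2|s'|}4=\ind(s'=0).
\]
When $s'=0$, the product of the other $k-2$ coordinates in $S$ is $-1$. Since $s_+=(s+|s|)/2$ and $\E[s\chi_S]=0$, we obtain
\[
\E[\relu_\vw(\vx)\chi_S]=-\frac{\Pr[s'=0]}{2\sqrt2\,k}\le-\frac1{4k^{3/2}}\le-6\eps.
\]
By \eqref{eq:abs}, $\opt\le\frac12-\frac52\eps$. If $h$ is successful, then $g=\clip\circ h$ has $\Lp(g)\le\Lp(h)\le\frac12-\frac32\eps$. Applying \eqref{eq:abs} again gives $\E[g\chi_S]\le-2\eps$.

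\medskip\noindent\textbf{Counting queries.}
In both constructions, a query can be written as $\phi_0(\vz)+b\phi_1(\vz)$, where $|\phi_1|\le1$ and neither function depends on $S$. Consider the oracle that answers $\E[\phi_0]$ when this is within tolerance, and answers exactly otherwise. By Parseval's identity, $\E[\phi_0]$ is within tolerance for all but at most $\zeta^{-2}$ sets $S$.

Fix the algorithm's random bits and run it with the answers $\E[\phi_0]$. This run, and the function $g$ obtained from its output, do not depend on $S$. It coincides with the run on $\D_S$ for all but at most $q\zeta^{-2}$ sets. By Parseval's identity again, $|\E[g\chi_S]|\ge\eps$ for at most $\eps^{-2}$ sets. Averaging over $S$ and the random bits gives
\[
q\zeta^{-2}+\eps^{-2}\ge\frac23\binom{2k}k\ge\frac23\cdot2^k.
\]
Both claims now follow from the choice of $k$.
\end{proof}

\begin{corollary}\label{cor:lpn}
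Suppose ReLUs are reliably learnable with respect to $\ell_1$ in time $2^{O(\eps^{-a})}\cdot n^{O(1)}$ for some $a>0$, with hypotheses that can be evaluated in the same time. Then, for $N$ divisible by $8$, a parity of $N/2$ out of $N$ uniform bits, with noise rate $1/4$, can be distinguished from random labels in time $2^{O(N^{3a/2})}$.
\end{corollary}

\begin{proof}
Let $k=N/2$ and $\eps=k^{-3/2}/24$. Convert the examples $(\vz,b)$ as in construction (ii), run the learner, and let $g=\clip\circ h$. For a noisy parity, a successful run gives $\E[bg]\le-\eps$. For random labels, $\E[bg]=0$. The two cases can be told apart with $O(\eps^{-2})$ fresh examples.
\end{proof}

In particular, extending Theorem~\ref{thm:main} to the absolute loss would solve this problem in time $2^{O(N^{3/4})}$. The fastest algorithm we know of takes time $2^{O(N/\log N)}$ \cite{BKW}.

\section{Conclusions and Open Problems}

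For smooth losses, a ReLU can be reliably learned with an exponent that is the square root of its uniform approximation degree. This answers the question of \cite{GKKT} for such losses. Two gaps remain between the bounds proved here. For the square loss, our algorithm has exponent $\eps^{-1/2}$, while the statistical query lower bound has exponent $\eps^{-2/5}$. For the absolute loss with worst-case labels, the corresponding exponents are $\eps^{-1}$ and $\eps^{-2/3}$. It would also be interesting to obtain a similar saving for networks of ReLUs. Their corners can occur at large output values, where over-prediction is no longer cheap.

\end{document}
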